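\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\bx{\mathbf x}
\def\by{\mathbf y}\def\bz{\mathbf z}\def\bg{\mathbf g}\def\bh{\mathbf h}
\def\bk{\mathbf k}\def\bff{\mathbf f}\def\bE{\mathbf E}\def\bxi{\boldsymbol\xi}
\def\sX{\mathscr X}\def\sT{\mathscr T}\def\sE{\mathscr E}
\def\sD{\mathscr D}\def\sA{\mathscr A}

\begin{document}

\title{\Large On Power Iteration and Deflation for Odeco Tensors:\\
A Short Proof and a Sharp Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Auddy and Yuan that power iteration with deflation recovers a noisy orthogonally decomposable (odeco) tensor, with a first order expansion and without eigengaps. The proof consists of one contraction and one lemma, and it needs less signal than the original. The printed statement requires corrections to its iteration count and, for orders three and four, to a quantifier in one assumption. We show that both are unavoidable. We also prove their first order perturbation bound for a pair of odeco tensors in a few lines.
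\end{abstract}

\section{Introduction.}

Moment methods for latent variable models often lead to the following problem. One observes a tensor $\sX=\sT+\sE$ of order $p\ge3$, where $\sT$ is orthogonally decomposable (odeco) of rank $r$ and $\sE$ is noise, and one wants the singular vectors of $\sT$. The standard algorithm finds a component by power iteration, subtracts it, and repeats. Each subtraction leaves an error behind, and the difficulty is to show that these errors do not build up.

\citet[Lemma B.5]{AGHKT} observed that, close to a component not yet extracted, the earlier errors act only at second order. \citet{MHG15} extended this to symmetric tensors of any order, for best rank one approximations, when the smallest singular value satisfies $\lambda_r\gtrsim r^{1/(p-1)}\|\sE\|$. The main algorithmic result of \citet[Theorem 4.2]{AY25}, which their results on initialization and inference invoke, is finer. It measures the error by the noise $\eps_1$ along the signal directions, it identifies the leading term of the error, and its rank condition is only $\lambda_r\gtrsim r^{1/4}\eps_1$.

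Their proof is the only one we know. It combines a recursion for the angle with two lemmas, each of which calls on the other. The first bounds the operator norm of the matrix of all earlier estimation errors, through a second order expansion. The second telescopes the deflation error into $p+1$ sums, of four kinds, and estimates each kind separately. We keep their induction over the components and the noise quantities that they introduced. Two devices replace the rest.

\paragraph{One contraction.} We scale each iterate so that its coordinate along the target equals one, as is customary for the matrix power method. We then track its distance from the \emph{predicted first order approximation} instead of its distance from the target. This distance contracts by a factor $2/3$ until it is of second order, which gives the rate and the expansion together.

\paragraph{One product bound.} Comparing coefficients shows that the error left by an earlier component is dominated by a single product of $p$ nonnegative factors, in which the singular value of that component does not appear. The Cauchy--Schwarz inequality sums these products. We need no telescoping, no second order expansion, and no operator norm bound for the estimates.

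\medskip
The resulting proof uses nothing beyond the inequalities of Cauchy--Schwarz and Bessel. It removes one of the signal conditions of \citet{AY25} and improves $r^{1/4}$ to $r^{1/(2p-2)}$.

Their statement cannot be proved word for word, for two reasons. The iteration count $C\log\eps_1$ is not scale invariant, and we replace it by $5\log(\lambda_j/\eps_1)$. Also, their assumption A2 pairs each mode with \emph{some} other mode. We prove the theorem for every $p\ge3$ when A2 holds for \emph{all} pairs of modes. With the quantifier as printed, we prove it for every $p\ge5$. For $p=3,4$ that version is false, and we prove it under an extra condition which is necessary up to a constant factor.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:perturb} treats the case of an odeco $\sX$ and is not used afterwards. Section~\ref{sec:approx} states the main theorem, Section~\ref{sec:sharp} the counterexample, and Section~\ref{sec:remarks} some remarks. The whole proof of the main theorem is in Sections~\ref{sec:mainproof} and~\ref{sec:lemma}.

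\section{Preliminaries.}\label{sec:prelim}

We write $\circ_q\bx^{(q)}=\bx^{(1)}\circ\cdots\circ\bx^{(p)}$ for an outer product. The vector $\sA\times_{s\ne q}\bx^{(s)}$ is obtained by contracting every mode $s\ne q$ of $\sA$ with $\bx^{(s)}$. The spectral norm $\|\sA\|$ is the maximum of $\langle\sA,\circ_q\bx^{(q)}\rangle$ over unit vectors. Throughout, $p\ge3$ and
\[
\sX=\sT+\sE\in\mathbb R^{d_1\times\cdots\times d_p},\qquad
\sT=\sum_{i=1}^r\lambda_i\circ_q\bu_i^{(q)},\qquad \lambda_1\ge\cdots\ge\lambda_r>0,
\]
where $\bu_1^{(q)},\dots,\bu_r^{(q)}$ are orthonormal for each $q$. The noise enters through
\[
\bg_i^{(q)}=\sE\times_{s\ne q}\bu_i^{(s)},\qquad
\bff_i^{(q)}=\bg_i^{(q)}-\langle\bg_i^{(q)},\bu_i^{(q)}\rangle\bu_i^{(q)},\qquad
\bE_i^{(q,s)}=\sE\times_{t\ne q,s}\bu_i^{(t)}\quad(q\ne s).
\]
The rows of the matrix $\bE_i^{(q,s)}$ are indexed by mode $q$. Thus $\bE_i^{(q,s)}\bu_i^{(s)}=\bg_i^{(q)}$ and $(\bE_i^{(q,s)})^\top\bu_i^{(q)}=\bg_i^{(s)}$. Following \citet{AY25}, put
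\[
\eps_0=\max_i|\langle\sE,\circ_q\bu_i^{(q)}\rangle|,\qquad
\eps_1=\max_{i,q}\|\bg_i^{(q)}\|,\qquad
\eps_2=\max_{i,\,q\ne s}\|\bE_i^{(q,s)}\|,
\]
so that $\eps_0\le\eps_1\le\eps_2\le\|\sE\|$.

\section{Perturbation Bounds.}\label{sec:perturb}

Suppose in this section that $\sX=\sum_i\tilde\lambda_i\circ_q\tilde\bu_i^{(q)}$ is odeco too. Pad both decompositions with zero weights so that each has $\min_qd_q$ terms.

\begin{theorem}\label{th:perturb}
There is a permutation $\pi$ with the following property. If $\lambda_k>3\|\sE\|$ and $\delta=\|\sE\|/(\lambda_k-\|\sE\|)$, then for every $q$,
\[
\sin\angle\big(\tilde\bu_{\pi(k)}^{(q)},\bu_k^{(q)}\big)\le\delta
\qquad\text{and}\qquad
\sin\angle\big(\tilde\bu_{\pi(k)}^{(q)},\ \bu_k^{(q)}+\bg_k^{(q)}/\lambda_k\big)\le2\delta^{p-1}.
\]
\end{theorem}

If $\|\sE\|/\lambda_k\le\min\{1/4,\eps/(1+\eps)\}$, then $\delta\le(1+\eps)\|\sE\|/\lambda_k$. The second inequality therefore contains Theorem 3.1 of \citet{AY25}, with $2$ in place of $2+\|\sE\|/\lambda_k$. That theorem is justified there by reference to the proofs in \citet{AY20}, where gap-free bounds of the first kind were established. Our proof contracts both tensors to matrices, a device familiar from Jennrich's algorithm \citep{Har70}.

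\section{Odeco Approximation.}\label{sec:approx}

\subsection{Power Iteration and Deflation.}

From now on $\sX$ need not be odeco. We study Algorithm 2 of \citet{AY25}. Set $\sX_1=\sX$ and carry out the following stage for $j=1,\dots,r$.
\begin{enumerate}
\item Take any unit vectors $\bx^{(1)},\dots,\bx^{(p)}$ such that
\begin{equation}\label{eq:init}
\max_q\sin\angle(\bx^{(q)},\bu_j^{(q)})\le1/4.
\end{equation}
\item Repeat $T_j$ times: for all $q$ simultaneously, replace $\bx^{(q)}$ by the unit vector in the direction of $\sX_j\times_{s\ne q}\bx^{(s)}$. Call the results $\hat\bu_j^{(q)}$.
\item Deflate the current residual: $\sX_{j+1}=\sX_j-\langle\sX_j,\circ_q\hat\bu_j^{(q)}\rangle\circ_q\hat\bu_j^{(q)}$.
\end{enumerate}
The analysis is cleanest in terms of a single noise level $\sigma$.

\begin{theorem}\label{th:main}
There are constants $C_0$ and $B$, depending only on $p$, for which the following holds. Let $\sigma>0$ satisfy
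\begin{equation}\label{eq:sigma}
\big\|[\bg_1^{(q)},\dots,\bg_r^{(q)}]\big\|\le\sigma
\quad\text{and}\quad
\|\bE_i^{(q,s)}\bg_i^{(s)}\|\le\sigma^2
\qquad\text{for all $i$ and all $q\ne s$.}
\end{equation}
Suppose that
\begin{equation}\label{eq:signal}
\lambda_r\ge C_0\max\{\|\sE\|,\ \sigma r^{1/(2p-2)}\}
\end{equation}
and that $T_j\ge5\log(\lambda_j/\sigma)$ for all $j$. Then every $\hat\bu_j^{(q)}$ is a multiple of a vector $\bu_j^{(q)}+\bh_j^{(q)}$ with $\bh_j^{(q)}\perp\bu_j^{(q)}$ and
\[
\big\|\bh_j^{(q)}-\bff_j^{(q)}/\lambda_j\big\|\le B\sigma^2/\lambda_j^2.
\]
\end{theorem}

\subsection{The Theorem of Auddy and Yuan.}

Let $\eps_1>0$. In our notation the hypotheses of \citet{AY25} are as follows, except that their A1 also demands $\lambda_r\ge C\eps_0\eps_1$, which we do not need.

\paragraph{Assumptions.}
\begin{enumerate}
\item[A1.] $\lambda_r\ge C\max\{\eps_1r^{1/4},\|\sE\|\}$.
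\item[A2.] (a) $\big\|[\bg_1^{(q)},\dots,\bg_r^{(q)}]\big\|\le K\eps_1$ for every $q$.

(b) $\big\|[\bE_1^{(q,s)}\bg_1^{(s)},\dots,\bE_r^{(q,s)}\bg_r^{(s)}]\big\|\le K\eps_1^2$.
\end{enumerate}
As printed, A2(b) is required for every $q$ and some $s\ne q$. When $\sE$ is symmetric and $\bu_i^{(q)}$ does not depend on $q$, this is the same as requiring it for all pairs.

\begin{theorem}\label{th:AY}
For every $p\ge3$ and $K\ge1$ there is a constant $C$ for which the following holds. Assume A1, A2(a), and at least one of
\begin{enumerate}
\item[(i)] A2(b) holds for all pairs $q\ne s$;
\item[(ii)] $\lambda_r\ge Cr^{1/(2p-2)}\sqrt{\eps_1\eps_2}$.
\end{enumerate}
Let $T_j\ge5\log(\lambda_j/\eps_1)$ for all $j$, and put $\gamma_j^{(q)}={\rm sign}\langle\hat\bu_j^{(q)},\bu_j^{(q)}\rangle$. Then for all $j$ and $q$,
\begin{align}
\sin\angle\big(\hat\bu_j^{(q)},\bu_j^{(q)}\big)&\le\frac{2\eps_1}{\lambda_j},\label{eq:rate}\\
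\sin\angle\Big(\bu_j^{(q)},\ \gamma_j^{(q)}\hat\bu_j^{(q)}-\frac1{\lambda_j}\sE\times_{s\ne q}\bu_j^{(s)}\Big)&\le\frac{C\eps_1\eps_2}{\lambda_j^2}.\label{eq:expansion}
\end{align}
In case (i), the right side of \eqref{eq:expansion} can be replaced by $C\eps_1^2/\lambda_j^2$.
\end{theorem}

These are the two conclusions of their Theorem 4.2. We have attached the sign to the estimate, as their proof does. As in their proof, constants depend on $p$.

Multiplying the two inequalities in A1 gives $\lambda_r\ge Cr^{1/8}\sqrt{\eps_1\eps_2}$. Hence \emph{(ii) is automatic when $p\ge5$}, and A2(b) is then superfluous. For every $p\ge3$, condition (ii) also follows from A1, with a larger constant, when $\eps_2=O(\eps_1)$. This is the regime of their applications to independent noise.

The printed iteration count $T\ge C\log\eps_1$ has to be changed. Rescaling $\sX$ so that $\eps_1=1$ alters neither the iterates nor the conclusions, and it makes $\lambda_r\ge C\eps_0\eps_1$ a consequence of A1. The printed count would then allow $T=0$. It does imply our count whenever $\eps_1>1$ and $\lambda_1$ is at most a fixed power of $\eps_1$.

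\section{Accumulation of Errors.}\label{sec:sharp}

It remains to consider $p=3,4$ with A2(b) as printed. The next result shows that (ii) is then needed.

\begin{proposition}\label{pr:sharp}
Fix $p\ge3$. There is $b_0>0$, and for each $A\ge1$ there are $M\ge1$ and $\rho_0>0$, with the following property. Let $0<a\le b\le b_0$, $\rho=ab\le\rho_0$ and $r>n=\lceil M\rho^{1-p}\rceil$. Then there are $\sT$ and $\sE$ with
\[
\lambda_1=\dots=\lambda_r=1,\quad\eps_0=0,\quad\eps_1=a,\quad b\le\eps_2\le\|\sE\|\le3pb,\quad\bg_{n+1}^{(q)}=0,
\]
which satisfy A2 as printed with $K=1$. For any choice of the $T_j$, there are initial values obeying \eqref{eq:init} from which the algorithm fails to achieve $\sin\angle(\hat\bu_{n+1}^{(1)},\bu_{n+1}^{(1)})\le A\rho$.
\end{proposition}

Since $\bg_{n+1}^{(q)}=0$, the bound \eqref{eq:expansion} fails in these examples as soon as $r(\eps_1\eps_2)^{p-1}$ exceeds a large constant. So (ii) is sharp up to its constant.

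For $p=3,4$, fix $b$ small and then $A$ large, take $r=n+1$, and let $a\to0$. Then $\eps_1r^{1/4}=O(a^{(5-p)/4})\to0$, so the printed A1 holds with any prescribed constant. Yet the error exceeds $Ab\,\eps_1$, and $Ab$ is arbitrary. Thus even \eqref{eq:rate} fails, whatever constant replaces $2$.

\section{Concluding Remarks}\label{sec:remarks}

The proof shows where the rank condition comes from. The first order errors of the earlier components are square summable against any unit vector, so their number does not matter. The remainders have relative size $\sigma^2/\lambda_r^2$ and may all point the same way. Together they can contribute $r(\sigma^2/\lambda_r^2)^p$, and \eqref{eq:signal} says that this is smaller than a single remainder.

\citet[Open Question 1]{MHG17} asked whether successive best rank one approximation of a symmetric tensor needs a noise level that decreases with the dimension. Proposition~\ref{pr:sharp} is in the same spirit, but it concerns power iteration with nonsymmetric noise and does not settle their question. We have not addressed how to obtain initial values satisfying \eqref{eq:init}.

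\section{Proofs}

\subsection{Proof of Result in Section~\ref{sec:perturb}}

\begin{proof}[Proof of Theorem~\ref{th:perturb}]
Note that $\delta<1/2$. Fix $q\ne1$ and contract $\sX$ with $\bu_k^{(s)}$ in all modes $s\ne1,q$. For some scalars $c_i$ this gives
\[
\sum_ic_i\tilde\bu_i^{(1)}(\tilde\bu_i^{(q)})^\top=\lambda_k\bu_k^{(1)}(\bu_k^{(q)})^\top+\bE_k^{(1,q)}.
\]
The left side has norm $\max_i|c_i|$, so $|c_m|\ge\lambda_k-\|\sE\|$ for some $m$. Apply both sides to $\tilde\bu_m^{(q)}$ and project onto the orthogonal complement of $\bu_k^{(1)}$. This yields $\sin\angle(\tilde\bu_m^{(1)},\bu_k^{(1)})\le\delta$, and transposing yields the same bound in mode $q$. No line makes an angle below $\pi/4$ with two orthogonal lines. Looking at mode $1$, we see that $m$ does not depend on $q$ and that $k\mapsto m$ is injective. Extend this map to a permutation $\pi$.

Put $a_{is}=\langle\tilde\bu_i^{(s)},\bu_k^{(s)}\rangle$, so that $\sum_{i\ne m}a_{is}^2\le\delta^2$. Contracting $\sX$ with $\bu_k^{(s)}$ in mode $s$ and with $\tilde\bu_i^{(t)}$ in all modes $t\ne s$ gives
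\[
|\tilde\lambda_ia_{is}|\le\lambda_k\prod_{t\ne s}|a_{it}|+\|\sE\|\le\lambda_k\delta^2+\|\sE\|\le2\|\sE\|\qquad(i\ne m),
\]
since $\lambda_k\delta^2=\delta(1+\delta)\|\sE\|$. Now consider
\[
\lambda_k\bu_k^{(q)}+\bg_k^{(q)}=\sX\times_{s\ne q}\bu_k^{(s)}=\sum_i\Big(\tilde\lambda_i\prod_{s\ne q}a_{is}\Big)\tilde\bu_i^{(q)}.
\]
This vector has norm at least $\lambda_k-\|\sE\|$. In the terms $i\ne m$, group one factor $a_{is}$ with $\tilde\lambda_i$, bound a second in $\ell_2$, and bound each remaining factor by $\delta$. The sum of these terms has norm at most $2\|\sE\|\delta^{p-2}$. Dividing gives the second inequality.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:approx}}\label{sec:mainproof}

From \eqref{eq:sigma}, the definition of $\bff_i^{(q)}$, and $\bE_i^{(q,s)}\bu_i^{(s)}=\bg_i^{(q)}$, we have
\begin{equation}\label{eq:f}
\|\bff_i^{(q)}\|\le\|\bg_i^{(q)}\|\le\sigma,\qquad
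\big\|[\bff_1^{(q)},\dots,\bff_r^{(q)}]\big\|\le2\sigma,\qquad
\|\bE_i^{(q,s)}\bff_i^{(s)}\|\le2\sigma^2.
\end{equation}
We shall show by induction that the tensor subtracted at stage $i$ is $\theta_i\circ_q(\bu_i^{(q)}+\bh_i^{(q)})$, where
\begin{equation}\label{eq:ind}
|\theta_i-\lambda_i|\le5\sigma\qquad\text{and}\qquad
\|\lambda_i\bh_i^{(q)}-\bff_i^{(q)}\|\le B\sigma^2/\lambda_i\quad\text{for all }q.
\end{equation}
The following lemma, proved in Section~\ref{sec:lemma}, controls the earlier stages.

\begin{lemma}\label{lem:deflation}
Let $B\ge1$, and assume \eqref{eq:sigma} and \eqref{eq:signal} with $C_0$ large enough in terms of $p$ and $B$. Suppose that $\lambda_j=1$ and that \eqref{eq:ind} holds for all $i<j$. Put
\[
\sD=\sum_{i<j}\Big(\lambda_i\circ_q\bu_i^{(q)}-\theta_i\circ_q(\bu_i^{(q)}+\bh_i^{(q)})\Big).
\]
If $\|\bx^{(s)}-\bu_j^{(s)}\|\le L\le1/2$ for all $s\ne q$, then
\[
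\|\sD\times_{s\ne q}\bx^{(s)}\|\le L^2/4+C_1\sigma^2,
\]
where $C_1$ depends on $p$ but not on $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Set $C_2=C_1+2p+2$ and $B=1+6C_2$. The constant $C_0$ is chosen last. Assume \eqref{eq:ind} for all $i<j$. Every statement is invariant under a common rescaling of $\sT$, $\sE$ and $\sigma$, so we may take $\lambda_j=1$. Then $\sigma$ and $\|\sE\|$ are at most $1/C_0$, and we use freely that they are small in terms of $p$. We drop the subscript $j$ from $\bu$, $\bg$ and $\bff$.

Only the lines spanned by the iterates matter. We therefore represent an iterate as $\bx^{(s)}=\bu^{(s)}+\bh^{(s)}$ with $\bh^{(s)}\perp\bu^{(s)}$, and put
\[
e=\max_s\|\bh^{(s)}-\bff^{(s)}\|.
\]
By \eqref{eq:init}, initially $e\le1/\sqrt{15}+\sigma\le1/3$.

Take any iterate with $e\le1/3$, so that $\|\bh^{(s)}\|\le L:=e+\sigma\le1/2$. Contract each of the four parts of
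\[
\sX_j=\circ_s\bu^{(s)}+\sum_{i>j}\lambda_i\circ_s\bu_i^{(s)}+\sE+\sD
\]
with $\bx^{(s)}$, $s\ne q$.
\begin{itemize}
\item The first part gives exactly $\bu^{(q)}$.
\item The second gives a vector of norm at most $\sum_{i>j}\prod_{s\ne q}|\langle\bu_i^{(s)},\bh^{(s)}\rangle|\le L^2$, by $\lambda_i\le1$ and Cauchy--Schwarz in two of the modes.
\item The third gives $\bg^{(q)}+\sum_{s\ne q}\bE_j^{(q,s)}\bh^{(s)}$, plus fewer than $2^p$ terms of norm at most $\|\sE\|L^2$. By \eqref{eq:f}, $\|\bE_j^{(q,s)}\bh^{(s)}\|\le2\sigma^2+\|\sE\|e$.
\item The fourth is bounded by Lemma~\ref{lem:deflation}.
\end{itemize}
Hence $\sX_j\times_{s\ne q}\bx^{(s)}=\bu^{(q)}+\bg^{(q)}+\bxi$, where
\begin{equation}\label{eq:xi}
\|\bxi\|\le\Big(\frac54+2^p\|\sE\|\Big)L^2+p\|\sE\|e+(2p+C_1)\sigma^2\le\frac e2+C_2\sigma^2.
\end{equation}
The last step uses $L^2\le(1/3+2\sigma)e+\sigma^2$ and $5/12<1/2$.

Let $\alpha=\langle\bu^{(q)},\bg^{(q)}+\bxi\rangle$, so that $|\alpha|\le\sigma+\|\bxi\|\le1/5$. The next value of $\bh^{(q)}$ is $(\bff^{(q)}+\bxi_\perp)/(1+\alpha)$, where $\bxi_\perp$ is the part of $\bxi$ orthogonal to $\bu^{(q)}$. Its distance from $\bff^{(q)}$ is at most
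\[
\frac54\big(\|\bxi\|+\sigma|\alpha|\big)\le\frac43\|\bxi\|+\frac54\sigma^2\le\frac23e+2C_2\sigma^2.
\]
So the condition $e\le1/3$ persists, and after $T_j\ge5\log(1/\sigma)$ steps,
\[
e\le(2/3)^{T_j}+6C_2\sigma^2\le B\sigma^2.
\]
This is the assertion of the theorem for $j$, and also the second half of \eqref{eq:ind}.

At the final iterate we have $\|\bh^{(s)}\|\le2\sigma$ and, by \eqref{eq:xi}, $\|\bxi\|\le\sigma$. The tensor subtracted is $\theta_j\circ_s\bx^{(s)}$ with
\[
\theta_j=\frac{\langle\sX_j,\circ_s\bx^{(s)}\rangle}{\prod_s\|\bx^{(s)}\|^2}
=\frac{1+\langle\bx^{(q)},\bg^{(q)}+\bxi\rangle}{\prod_s(1+\|\bh^{(s)}\|^2)}.
\]
The numerator is within $4\sigma$ of $1$ and the denominator lies in $[1,1+\sigma]$. Thus $|\theta_j-1|\le5\sigma$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:AY}]
Take $\sigma=K\eps_1$ in case (i) and $\sigma=K\sqrt{\eps_1\eps_2}$ in case (ii). In both cases \eqref{eq:sigma} holds and $\eps_1^2\le\sigma^2\le K^2\eps_1\eps_2$. With $C=\max\{KC_0,2(B+1)K^2\}$, Theorem~\ref{th:main} applies. Omitting indices,
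\[
\sin\angle(\hat\bu,\bu)\le\|\bh\|\le\eps_1/\lambda+BK^2\eps_1\eps_2/\lambda^2\le2\eps_1/\lambda.
\]
Next, $\gamma\hat\bu=(\bu+\bh)/\sqrt{1+\|\bh\|^2}$ and $\eps_1/\lambda\le1/8$. So the coordinate of $\gamma\hat\bu-\bg/\lambda$ along $\bu$ is at least $1/2$, while its part orthogonal to $\bu$ has norm at most $\|\bh-\bff/\lambda\|+\|\bh\|^3\le(B+1)\sigma^2/\lambda^2$. The left side of \eqref{eq:expansion} is therefore at most $2(B+1)\sigma^2/\lambda^2$.
\end{proof}

\subsection{Proof of Result in Section~\ref{sec:sharp}}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
Take orthonormal vectors $\bu_1,\dots,\bu_r,\bw_1,\dots,\bw_n,\bz$, and put $\bu_*=\bu_{n+1}$ and $\bv=\bu_*+\bz$. Let $\sT=\sum_{i\le r}\bu_i^{\circ p}$. Let $\sE$ be the sum of the $p$ tensors obtained by cyclically shifting the modes of
\[
\sum_{i\le n}(a\bu_i+b\bv)\circ\bw_i\circ\bu_i^{\circ(p-2)}.
\]
By Cauchy--Schwarz, $\|\sE\|\le p(a+\sqrt2\,b)\le3pb$, and the same holds for any partial sum over $i$. We have $\bg_i^{(q)}=a\bw_i$ for $i\le n$ and $\bg_i^{(q)}=0$ for $i>n$. For $i\le n$, the vector $\bE_i^{(q,s)}\bw_i$ equals $a\bu_i+b\bv$ if $s\equiv q+1\pmod p$, and $a\bu_i$ otherwise. This gives the stated values of $\eps_0,\eps_1,\eps_2$, and it gives A2 with $K=1$ and $s\equiv q-1$.

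We start all modes at the same vector. By cyclic symmetry they remain equal, and a step of stage $j$ is a map $\Phi_j(\bx)=\sX_j\times_{s\ne q}\bx$ that does not depend on $q$. The contribution of $\sE$ to $\Phi_j(\bx)$ is the gradient of
\begin{equation}\label{eq:poly}
\sum_{i\le n}\langle a\bu_i+b\bv,\bx\rangle\langle\bw_i,\bx\rangle\langle\bu_i,\bx\rangle^{p-2}.
\end{equation}
Below, $c>0$ and the constants in $O(\cdot)$ depend only on $p$. We choose $b_0$ small in terms of $p$, then $M$ large in terms of $p$ and $A$, and finally $\rho_0$ small.

\emph{Stages $j\le n$.} Let $S_j$ be the set of vectors $\bu_j+a\bw_j+\bk$ such that $\|\bk-\rho\bv\|\le\rho/10$ and $\bk$ is orthogonal to $\bu_j$ and to all $\bu_l,\bw_l$ with $j<l\le n$. Start stage $j$ at $\bu_j+a\bw_j+\rho\bv$, which obeys \eqref{eq:init}. We claim that the rescaled iterates stay in $S_j$, and that the tensor subtracted is $\theta_j\bx_j^{\circ p}$ with $\bx_j=\bu_j+a\bw_j+\bk_j\in S_j$ and $1/2\le\theta_j\le2$.

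Assume this for $i<j$ and let $\bx=\bu_j+a\bw_j+\bk\in S_j$. Then $\langle\bx_i,\bx\rangle=\langle\bu_i+a\bw_i,\bk\rangle+O(\rho^2)$, so by Bessel's inequality
\[
\sum_{i<j}|\langle\bx_i,\bx\rangle|^{p-1}=O(\rho^{p-1}+n\rho^{2p-2})=O(M\rho^2).
\]
Thus the subtracted tensors contribute $O(M\rho^2)$ to $\Phi_j(\bx)$. The terms of $\sT$ and $\sE$ with index $i\ne j$ depend on $\bx$ only through $\bk$, and together contribute $O(\rho^2)$. For the term $i=j$ of \eqref{eq:poly}, the three inner products are $a+O(b\rho)$, $a+O(\rho)$ and $1$. Hence
\[
\Phi_j(\bx)=(1+O(a^2))\bu_j+a\bw_j+\rho\bv+O(b\rho+M\rho^2).
\]
For $j<l\le n$, no component along $\bu_l$ or $\bw_l$ is created. Indeed $\bx$ and the $\bx_i$ have none, and at least two factors of term $l$ of \eqref{eq:poly} vanish. Divide by the $\bu_j$ coordinate and use $a^3\le b\rho$. The new $\bk$ is $\rho\bv+O(b\rho+M\rho^2)$, so the new iterate lies in $S_j$. Finally $\theta_j=\langle\bx_j,\Phi_j(\bx_j)\rangle/\|\bx_j\|^{2p}=1+O(a)$. This proves the claim.

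\emph{Stage $n+1$.} Suppose that $\sin\angle(\bx,\bu_*)\le A\rho$, and rescale so that $\bx=\bu_*+\bh$ with $\|\bh\|\le2A\rho$. Since $\sX\times_{s\ne q}\bu_*=\bu_*$ and $\|\sX\|=O(1)$,
\[
\Phi_{n+1}(\bx)=\bu_*+O(A\rho)-\by,\qquad\by=\sum_{i\le n}\theta_i\langle\bx_i,\bx\rangle^{p-1}\bx_i.
\]
Both $\langle\bx_i,\bu_*\rangle$ and $\langle\bx_i,\bz\rangle$ lie in $[0.9\rho,1.1\rho]$, and
\[
\langle\bx_i,\bx\rangle=\langle\bx_i,\bu_*\rangle+\langle\bu_i+a\bw_i,\bh\rangle+O(A\rho^2).
\]
So every $\langle\bx_i,\bx\rangle$ is $O(A\rho)$ and, by Bessel's inequality, all but $O(A^2)$ of them are at least $\rho/2$. As the vectors $\bu_i+a\bw_i$ are orthogonal, it follows that
\[
\|\by\|=O\big((A\rho)^{p-1}(\sqrt n+n\rho)\big)=O(A^{p-1}M\rho),\qquad
\langle\by,\bz\rangle\ge cM\rho-O(A^{p+1}\rho^p).
\]
By the choice of $M$ and $\rho_0$, the vector $\Phi_{n+1}(\bx)$ is within $1/4$ of $\bu_*$, and its $\bz$ coordinate exceeds $2A\rho$ in absolute value. Therefore
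\[
A\rho<\sin\angle(\Phi_{n+1}(\bx),\bu_*)\le1/4.
\]
In particular, two consecutive iterates cannot both have error at most $A\rho$. Both $\bu_*$ and $\Phi_{n+1}(\bu_*)$ obey \eqref{eq:init}. Unless they break down at a zero vector, the runs started from these two vectors end at consecutive points of one orbit. So at least one run fails.
\end{proof}

\subsection{Proof of the Lemma}\label{sec:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deflation}]
Put $\mu=1/(24p\,2^p)$ and $\omega=2B\sigma^2/\mu$. Since $\sigma\le1/C_0$, we may assume that $8\sigma\le\mu$ and $\omega\le1$. Let $\bx^{(q)}$ be an arbitrary unit vector, so that $\|\bx^{(s)}\|\le2$ for all $s$. For $i<j$ define
\[
a_{is}=\langle\bu_i^{(s)},\bx^{(s)}\rangle,\qquad
b_{is}=\lambda_i\langle\bh_i^{(s)},\bx^{(s)}\rangle,\qquad
y_{is}=|a_{is}|+|\langle\bff_i^{(s)},\bx^{(s)}\rangle|/\mu.
\]
Then $\langle\sD,\circ_s\bx^{(s)}\rangle=\sum_{i<j}D_i$, where
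\[
D_i=\lambda_i\prod_sa_{is}-\theta_i\prod_s(a_{is}+b_{is}/\lambda_i).
\]
Expand $D_i$ as a polynomial in the $a_{is}$ and $b_{is}$, and recall that $\lambda_i\ge1$. In absolute value, the monomial with no factor $b$ has coefficient $|\lambda_i-\theta_i|\le\mu$. A monomial with $k\ge1$ such factors has coefficient $|\theta_i|\lambda_i^{-k}\le2\le2\mu^{1-k}$. Comparing coefficients, and then using \eqref{eq:ind}, we obtain
\begin{equation}\label{eq:product}
|D_i|\le2\mu\prod_s\big(|a_{is}|+|b_{is}|/\mu\big)\le2\mu\prod_s(y_{is}+\omega).
\end{equation}

By Bessel's inequality, $\bu_i^{(s)}\perp\bu_j^{(s)}$, and \eqref{eq:f},
\[
\Big(\sum_{i<j}y_{iq}^2\Big)^{1/2}\le2,\qquad
\Big(\sum_{i<j}y_{is}^2\Big)^{1/2}\le\ell:=L+\frac{4\sigma}\mu\le1\quad(s\ne q).
\]
Bounding each factor by twice the largest of the numbers $\omega$ and $y_{is}$, $s\ne q$, and using $p-1\ge2$, we get
\[
\prod_{s\ne q}(y_{is}+\omega)\le2^{p-1}\Big(\sum_{s\ne q}y_{is}^2+\omega^{p-1}\Big).
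\]
The remaining factor $y_{iq}+\omega$ is at most $3$, and its sum over $i$ is at most $2\sqrt r+r\omega$. Summing \eqref{eq:product} therefore gives
\[
\sum_{i<j}|D_i|\le2^p\mu\Big(3p\ell^2+(2\sqrt r+r\omega)\omega^{p-1}\Big)
\le\frac{\ell^2}8+(2\sqrt r+r\omega)\omega^{p-1}.
\]
The first term is at most $L^2/4+4\sigma^2/\mu^2$. By \eqref{eq:signal}, $\tau:=\sqrt r\,\sigma^{p-1}\le C_0^{1-p}$, so the second term is at most
\[
(2B/\mu)^p\big(2\tau\sigma^{p-1}+\tau^2\sigma^2\big)\le\sigma^2
\]
when $C_0$ is large in terms of $p$ and $B$. Taking the supremum over $\bx^{(q)}$ proves the lemma with $C_1=1+4/\mu^2$.
\end{proof}

\end{document}
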